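# When One Ordered Random Variable and the Sum of the Others Determine All *N* i.n.d. Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact formulas are available for the joint law of the $m$-th largest of $N$ independent, not necessarily identically distributed (i.n.d.) nonnegative random variables (RVs) and the sum of the others. We ask whether this two-dimensional law determines the $N$ distributions. Suppose that the distribution functions are continuous and strictly increasing on a common support interval. We prove that it determines them, up to permutation, when $m=1$ or $m=N$. For $1<m<N$ we prove the same provided that there is a subinterval on no part of which two different distributions are proportional. Every $N\ge2$ and every $m$ are therefore covered when the densities are analytic on $(0,\infty)$, as for Rayleigh, Rician and Nakagami fading. Uniqueness holds among all systems of at most $N$ independent nonnegative RVs. The proof describes the algebraic relations among incomplete moment generating functions (MGFs), and requires no densities. As an application, we obtain a consistent nonparametric estimator of all the branch distributions from two unlabelled measurements per channel realization.

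## I. Introduction

A diversity receiver ranks its branches and adds some of them, so its performance depends on the joint statistics of sums of ordered RVs. Building on work of Nuttall [1], Nam, Alouini and Yang [2] computed such statistics for identically distributed branches. Nam, Yang, Alouini and Kim [3] treated i.n.d. branches. Their Theorem IV.3 expresses the joint density of one ordered RV and the sum of the remaining ones in terms of the $N$ branch distributions. Efrem [4] gave recursions for the case of the maximum.

This paper asks whether that computation can be reversed. A selection receiver may record the power of its best branch and the total received power, without recording which branch was best. Neither measurement suffices alone. The first reveals only the product of the cumulative distribution functions (CDFs), and the second only the product of the MGFs. Do the two together determine all $N$ distributions?

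Classical identification results use more information. An order statistic can identify the component distributions when it comes with suitable labels, as in the work of Berman [5] and Meilijson [6] and its application to auctions by Athey and Haile [7]. Lamy [8] dispenses with labels by using all $N$ order statistics. For $N=2$ our observation is equivalent to the minimum and maximum, a case studied in detail in [9]. Anderson and Ghurye [10] use the maximum alone, within parametric families. Kotlarski's theorem [11] and its version for order statistics [12] recover distributions from two observations in a different model, with a common additive component. We know of no earlier treatment of the present question for $N\ge3$.

We obtain the following results, in which a competing system consists of at most $N$ arbitrary independent nonnegative RVs.

- The sum and the largest RV, or the sum and the smallest, determine all the distributions if their CDFs are continuous and strictly increasing on a common support interval (Theorem V.1).
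- For an intermediate rank, it suffices to have one interval on which the CDFs are continuous and strictly increasing, and on no part of which two different distributions are proportional (Theorem VI.1).
- If in the latter case the $N$ distributions are distinct, the joint law is needed only where the ordered RV lies in that interval. An arbitrarily short window then determines every distribution on the whole half-line.

We do not know whether the nonproportionality condition can be removed when the full joint law is given.

The proofs use the incomplete MGFs of [2], [3] and two classical algebraic results: the Kolchin–Ostrowski theorem on relations among indefinite integrals [13], [14], and Schur's theorem on the truncated exponential series [15].

## II. Problem Statement and Main Idea

Let $\gamma_1,\dots,\gamma_N$, $N\ge2$, be independent RVs with laws $P_1,\dots,P_N$ on $[0,\infty)$. We use one symbol for a law and its CDF. Let $u_1\ge\dots\ge u_N$ be the ordered RVs, and put $Z=\sum_n u_n$. Observing $u_m$ and $\sum_{n\ne m}u_n$ is equivalent to observing $(u_m,Z)$.

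A *competing system* consists of independent RVs $\tilde\gamma_j$ with arbitrary laws $Q_1,\dots,Q_{\tilde N}$ on $[0,\infty)$, together with a rank $\tilde m$, where $1\le\tilde m\le\tilde N\le N$. Its quantities carry a tilde. Some restriction on $\tilde N$ is necessary, because an RV equal to zero can always be appended.

Intervals denoted by $I$ or $J$, and their subintervals, are open, nonempty and contained in $(0,\infty)$. We use three terms.

- $I$ is *regular* if every CDF $P_i$ is continuous and strictly increasing on $I$.
- Two laws are *proportional on* $I$ if their restrictions to $I$, as measures, are positive multiples of each other.
- The two systems *agree over* $I$ if the laws of $(u_m,Z)$ and $(\tilde u_{\tilde m},\tilde Z)$ coincide on $I\times[0,\infty)$.

The argument has two steps.

- **Step I:** On a suitable short interval, represent all the incomplete MGFs as polynomials of degree at most one in algebraically independent quantities. Agreement of the systems becomes a polynomial identity.
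- **Step II:** Compare the terms of degree $N$, which match the laws on that interval. Then use unique factorization, or the terms of degree $N-1$, to reach the rest of the half-line.

Exponential densities, and more generally exponential polynomials, need separate treatment because their incomplete MGFs satisfy additional relations.

## III. Incomplete MGFs and Their Algebraic Relations

### A. Basic Functions

For a law $P$ and $s>0$, put

$$
c_P(y)=\int_{[0,y]}e^{-st}P(dt),\qquad e_P(y)=\int_{(y,\infty)}e^{-st}P(dt),\qquad M_P=c_P+e_P .
$$

These are the functions of [3] at $\lambda=-s$. We suppress $s$, and write $c_i,e_i,M_i$ when $P=P_i$. We will repeatedly use *Laplace uniqueness*: a finite signed measure on $[0,\infty)$ is zero if its Laplace transform vanishes at uncountably many $s>0$.

Inclusion–exclusion for the event that at least $m$ RVs exceed $y$ gives

$$
\Phi(y):=\mathbb E\big[e^{-sZ};\,u_m>y\big]
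=\sum_{k=m}^N(-1)^{k-m}\binom{k-1}{m-1}\sum_{|B|=k}\ \prod_{i\in B}e_i\prod_{i\notin B}M_i .
$$

As a polynomial in $e_1,\dots,e_N$, this is

$$
\Phi=\kappa\Big[\prod_i e_i-\theta\sum_iM_i\prod_{j\ne i}e_j\Big]+(\text{terms of degree at most }N-2),\tag{1}
$$

where

$$
\kappa=(-1)^{N-m}\binom{N-1}{m-1},\qquad \theta=\frac{N-m}{N-1}.
$$

An *exponential polynomial* is a solution, possibly zero, of a nontrivial homogeneous linear differential equation with constant coefficients. For such a function $p$ and large $|s|$, define

$$
R_p(s,y)=\sum_{k\ge0}p^{(k)}(y)\,s^{-k-1}.\tag{2}
$$

The series converges in the finite-dimensional space spanned by the derivatives of $p$. Thus $R_p$ is entire in $y$, and

$$
\partial_y\big(e^{-sy}R_p\big)=-e^{-sy}p.\tag{3}
$$

### B. Localization

Fix a finite list of laws without atoms in $I$. Call a bounded subinterval $J$ *stable* if, for all $P,Q$ in the list, each of the statements

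- $P$ has an exponential polynomial density,
- $P$ and $Q$ are proportional,

holds either on $J$ or on no subinterval of $J$. Stable intervals exist: consider the statements in turn, and shrink the interval whenever one holds on a subinterval.

Fix a stable $J$. By analyticity, a law in the list that vanishes on a subinterval vanishes on $J$. We divide the laws with $P(J)>0$ into *classes* according to proportionality on $J$.

By Zorn's lemma, choose a maximal family $\mathcal U$ of nonempty open subsets of $J$ that is closed under finite intersections. By maximality, an open subset of $J$ meeting every member of $\mathcal U$ belongs to $\mathcal U$. Let $\Omega$ consist of the real functions that are continuous and locally of bounded variation on some member of $\mathcal U$. Two functions are identified if they agree on a member.

If $f\ne0$ in $\Omega$, then $\{f\ne0\}$ meets every member, so $1/f\in\Omega$. Hence $\Omega$ is a field. The locally constant functions form a subfield $C\supseteq\mathbb R$. We identify locally finite signed measures in the same way, obtaining a vector space $\mathcal M$ over $\Omega$. The Stieltjes differential $d:\Omega\to\mathcal M$ satisfies the product rule and has kernel $C$.

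Finitely many identities in $\Omega$ or $\mathcal M$ hold simultaneously on a member of $\mathcal U$. They therefore hold on a subinterval of $J$, on which any finitely many given nonzero elements of $C$ are nonzero real constants. We call this the *restriction rule*.

### C. Two Structural Relations

**Lemma III.1** (Linear representation). *There is a field $F$ with $C\subseteq F\subseteq\Omega$ such that the following holds for all sufficiently large $s$ outside a countable set. There are elements $T_0=e^{-sy},T_1,\dots,T_r$ of $\Omega$, algebraically independent over $F$, for which every law $P$ in the list satisfies*

$$
e_P=\beta_P+X_P,\qquad \beta_P\in C,\qquad X_P\in FT_0+CT_1+\dots+CT_r.\tag{4}
$$

*If $P$ has an exponential polynomial density $p$ on $J$, then $R_p\in F$ and $X_P=R_pT_0$. Otherwise $X_P\notin FT_0$.*

The proof is in Appendix A. Degrees and divisibility below refer to the polynomial ring $F[T_0,\dots,T_r]$.

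By the lemma and (3), $X_P=0$ exactly when $P(J)=0$. If $P$ and $Q$ belong to one class $\mathcal A$, then $e_P/P(J)-e_Q/Q(J)$ is constant on $J$. Therefore

$$
Y_{\mathcal A}=X_P/P(J)
$$

depends only on the class.

**Lemma III.2** (Independence of the classes). *Call $s$ admissible if it is sufficiently large and Lemma III.1 applies. The following statements hold.*

*i) Let $s$ be admissible and $b,b'\in C$. If $b+Y_{\mathcal A}$ and $b'+Y_{\mathcal B}$ are associates and do not lie in $FT_0$, then $\mathcal A=\mathcal B$ and $b=b'$.*

*ii) For admissible $s$, the elements $1/Y_{\mathcal A}$ are linearly independent over $\mathbb R$.*

*iii) Let $n_{\mathcal A}$ be integers with sum zero. If $\prod_{\mathcal A}Y_{\mathcal A}^{n_{\mathcal A}}$ equals the same real number for every admissible $s$, then every $n_{\mathcal A}$ is zero.*

The proof is in Appendices B and C.

## IV. Matching the Distributions Within a Window

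**Theorem IV.1** (Local matching, any rank). *Suppose that the two systems agree over a regular interval $I$. Then no $Q_j$ has an atom in $I$, and $\tilde N=N$, $\tilde m=m$.*

*Let $J\subseteq I$ be stable for the list of all $P_i$ and $Q_j$. The $Q_j$ can be numbered so that each $Q_i$ is proportional to $P_i$ on $J$, and*

$$
\prod_iP_i(J)=\prod_iQ_i(J).\tag{5}
$$

*Write $i\in\mathcal A$ when $P_i$ belongs to $\mathcal A$. If $1<m<N$, then every class satisfies*

$$
\sum_{i\in\mathcal A}\frac{P_i}{P_i(J)}=\sum_{i\in\mathcal A}\frac{Q_i}{Q_i(J)}
\quad\text{as measures on }[0,\infty).\tag{6}
$$

*Proof.* **Atoms.** The law of $u_m$ has no atom in $I$ and gives positive mass to every subinterval. The same is therefore true of $\tilde u_{\tilde m}$.

Suppose that $Q_j$ has an atom at $x\in I$. Let $V$ count the indices $l\ne j$ with $\tilde\gamma_l>x$. Since $\tilde u_{\tilde m}$ falls on each side of $x$ with positive probability, both $V\le\tilde m-1$ and $V\ge\tilde m-1$ have positive probability. A sum of independent indicators has an interval of integers as its support, so $\Pr[V=\tilde m-1]>0$. On the intersection of this event with $\{\tilde\gamma_j=x\}$ we have $\tilde u_{\tilde m}=x$. This gives an atom, a contradiction.

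**Degree $N$.** Fix a stable $J$ and an admissible $s$. Agreement over $I$ makes $\Phi-\tilde\Phi$ constant on $J$. After substituting (4), the homogeneous parts of positive degree must agree.

By (1), the part of degree $N$ in $\Phi$ is $\kappa\prod_iX_i\ne0$. Since $\tilde\Phi$ has degree at most $\tilde N$, we obtain $\tilde N=N$ and

$$
\kappa\prod_iX_i=\tilde\kappa\prod_j\tilde X_j.\tag{7}
$$

In particular, every $Q_j(J)$ is positive. Let $n_{\mathcal A}$ be the number of the $P_i$ in $\mathcal A$ minus the number of the $Q_j$ in $\mathcal A$, counted with multiplicity. Then (7) reads

$$
\prod_{\mathcal A}Y_{\mathcal A}^{n_{\mathcal A}}=\frac{\tilde\kappa\prod_jQ_j(J)}{\kappa\prod_iP_i(J)}.\tag{8}
$$

The right side does not depend on $s$. By Lemma III.2 iii), every $n_{\mathcal A}$ vanishes. This gives the required numbering and shows that both sides of (8) equal one.

**Degree $N-1$.** By (1), this part of $\Phi$ is $\kappa\sum_i(\beta_i-\theta M_i)\prod_{j\ne i}X_j$. Equate it with its counterpart, divide by (7), and add $N$ to both sides. The result is

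$$
\sum_i\frac{e_i-\theta M_i}{X_i}=\sum_i\frac{\tilde e_i-\tilde\theta\tilde M_i}{\tilde X_i}.
$$

Equivalently, $\sum_{\mathcal A}\Delta_{\mathcal A}/Y_{\mathcal A}=0$, where

$$
\Delta_{\mathcal A}=\sum_{i\in\mathcal A}\left[\frac{e_i-\theta M_i}{P_i(J)}-\frac{\tilde e_i-\tilde\theta\tilde M_i}{Q_i(J)}\right].
$$

Each $\Delta_{\mathcal A}$ is a real constant on $J$, because the normalized laws coincide there. Lemma III.2 ii) gives $\Delta_{\mathcal A}=0$ for every admissible $s$.

Denote the two sides of (6) by $\sigma$ and $\tilde\sigma$, and fix $y\in J$. Laplace uniqueness yields

$$
\big(\mathbf 1_{(y,\infty)}-\theta\big)\,\sigma=\big(\mathbf 1_{(y,\infty)}-\tilde\theta\big)\,\tilde\sigma.\tag{9}
$$

On $J$ we have $\sigma=\tilde\sigma\ne0$, so $\theta=\tilde\theta$. Thus $\tilde m=m$ and $\tilde\kappa=\kappa$, and (8) gives (5). If $1<m<N$, then $0<\theta<1$. The multiplier in (9) never vanishes, which proves (6). ∎

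If both systems have at least two RVs and a regular interval, and their full joint laws coincide, their roles can be exchanged. In that case the assumption $\tilde N\le N$ is unnecessary, and the joint law determines the number of RVs.

## V. Identification When the Largest or Smallest RV Is Observed

**Theorem V.1** (The sum with $u_1$ or $u_N$). *Let $m\in\{1,N\}$ and let $I$ be regular. Suppose that $(u_m,Z)$ and $(\tilde u_{\tilde m},\tilde Z)$ have the same law. Then $\tilde N=N$ and $\tilde m=m$. After a permutation, $P_i$ and $Q_i$ have the same conditional law on $[0,\sup I)$ if $m=1$, and on $(\inf I,\infty)$ if $m=N$.*

*In particular, if $P_i(I)=1$ for every $i$, then $(Q_1,\dots,Q_N)$ is a permutation of $(P_1,\dots,P_N)$.*

*Proof.* Choose $J$ and a numbering as in Theorem IV.1. Put

$$
g_i=-\frac{c_i}{P_i(J)}\quad\text{if }m=1,\qquad g_i=\frac{e_i}{P_i(J)}\quad\text{if }m=N,
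$$

and define $\tilde g_i$ likewise. We have $\mathbb E[e^{-sZ};u_1\le y]=\prod_ic_i$ and $\mathbb E[e^{-sZ};u_N>y]=\prod_ie_i$. Hence (5) gives

$$
\prod_ig_i=\prod_i\tilde g_i.
$$

For admissible $s$, every factor has the form $b+Y_{\mathcal A}$ with $b\in C$, and is therefore prime. Unique factorization pairs the factors outside $FT_0$ into associates. By Lemma III.2 i), paired factors are equal and belong to the same class. Within each class $\mathcal A$, equally many factors remain on the two sides, and all of them equal $Y_{\mathcal A}$.

There is thus a permutation $\pi$, preserving classes, with $g_i=\tilde g_{\pi(i)}$ in $\Omega$. The difference of these two functions is constant on $J$, so they agree throughout $J$.

One permutation serves for uncountably many $s$. For $y\in J$, Laplace uniqueness now shows that $P_i$ is a positive multiple of $Q_{\pi(i)}$ on $[0,y]$ if $m=1$, and on $(y,\infty)$ if $m=N$.

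Repeat the argument on subintervals of $I$ approaching $\sup I$ in the first case and $\inf I$ in the second. One matching of the original indices occurs infinitely often, which proves the statement about conditional laws.

Finally, if all $P_i(I)=1$, then $\tilde u_m\in I$ almost surely. Every $P_i$ and every $Q_j$ is then concentrated on the conditioning set. ∎

**Example V.2** (Failure for discrete laws). Consider two systems of three laws on $\{0,1,2\}$, with probabilities proportional to

$$
(1,5,6),\ (1,7,6),\ (1,9,20)\qquad\text{and}\qquad(1,5,4),\ (1,7,10),\ (1,9,18).
$$

In both systems, $5040\,\mathbb E[z^Z;u_1\le y]$ equals

$$
1,\qquad(1+5z)(1+7z)(1+9z),\qquad\prod_{k=1}^6(1+kz)
$$

for $y=0,1,2$ respectively. The joint laws of $(u_1,Z)$ coincide, although the systems have no law in common. A common support alone is therefore insufficient.

## VI. Identification When an Intermediate RV Is Observed

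For intermediate ranks, nothing is assumed about the laws outside one interval.

**Theorem VI.1** (The sum with $u_m$ for $1<m<N$). *Let $1<m<N$ and let $I$ be regular. Assume that any two of the $P_i$ that are proportional on a subinterval of $I$ are equal. Suppose that the systems agree over $I$, and that at least one of the following holds:*

*a) the laws $P_1,\dots,P_N$ are distinct;*

*b) $Z$ and $\tilde Z$ have the same law.*

*Then $\tilde N=N$, $\tilde m=m$, and $(Q_1,\dots,Q_N)$ is a permutation of $(P_1,\dots,P_N)$. In particular, the conclusion holds when the full joint laws coincide.*

*Proof.* Apply Theorem IV.1. In case a), each class contains one index. Equation (6) gives $P_i/P_i(J)=Q_i/Q_i(J)$, and comparison of total masses gives $P_i=Q_i$.

In case b), the $P_i$ within a class are equal. For every $s>0$ and $i\in\mathcal A$, equation (6) says that $M_i/P_i(J)$ is the arithmetic mean of the positive numbers $\tilde M_j/Q_j(J)$, $j\in\mathcal A$. The inequality between arithmetic and geometric means gives

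$$
\prod_{i\in\mathcal A}\frac{M_i}{P_i(J)}\ \ge\ \prod_{i\in\mathcal A}\frac{\tilde M_i}{Q_i(J)}.\tag{10}
$$

The product of (10) over all classes is an equality, by (5) and $\prod_iM_i=\prod_i\tilde M_i$. Equality must then hold in each class, so the numbers being averaged are all equal. Hence $\tilde M_i/Q_i(J)=M_i/P_i(J)$ for all $i$ and $s$. Laplace uniqueness and comparison of total masses give $Q_i=P_i$. ∎

The assumptions on the $P_i$ in case a) can be checked at a single point. It suffices that they have positive, continuously differentiable densities near a point at which the numbers $p_i'/p_i$ are distinct. Every sufficiently short interval around that point can then serve as $I$.

**Example VI.2** (A window alone can fail for repeated laws). Let $m=2$, $N\ge3$ and $I=(0,1)$, and let every $P_i$ be the same exponential law $P$. Choose a nonzero signed measure $\delta$ on $(2,\infty)$ with total mass zero and $|\delta|\le P$. Put $Q_1=P+\delta$, $Q_2=P-\delta$ and $Q_i=P$ for $i>2$.

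Expand the product measure of the competing system. The terms linear in $\delta$ cancel on symmetric events. The quadratic term gives no contribution when the second largest RV lies in $I$, because then at most one RV exceeds $2$. The systems therefore agree over $I$, although they are different.

## VII. The Analytic Case

**Corollary VII.1** (Every rank). *Let $N\ge2$ and $1\le m\le N$. Suppose that each $P_i$ has a density that is real analytic on $(0,\infty)$. Every competing system with the same joint law has $\tilde N=N$, $\tilde m=m$, and the same component laws up to permutation. If the $Q_j$ also have such densities, agreement over any one interval suffices.*

*Proof.* The zeros of the densities are isolated, so $(0,\infty)$ is regular. Two analytic probability densities that are proportional on an interval are equal. Theorems V.1 and VI.1 give the first statement, and Theorem IV.1 gives the second. ∎

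The corollary covers any combination of Rayleigh, Rician, Nakagami, Weibull and lognormal branches, with repetitions allowed. Within the exponential family the means can already be read from the poles of the MGF of $Z$. The corollary shows that, once one ordered RV is also observed, no other system of $N$ independent nonnegative RVs can imitate an exponential system.

## VIII. Application Examples

### A. Consistent Estimation of All Branch Distributions

Let $N$ and $m$ be known. Suppose that the $P_i$ satisfy the assumptions of the last part of Theorem V.1 or those of Theorem VI.1. Let $\widehat{\mathcal L}_n$ be the empirical law of $n$ independent observations of $(u_m,Z)$. Among all systems of $N$ laws on $[0,\infty)$, choose $\widehat{\mathbf Q}_n$ whose joint law minimizes the Prokhorov distance to $\widehat{\mathcal L}_n$ to within $1/n$.

Then, almost surely, $\widehat{\mathbf Q}_n$ converges weakly to $(P_1,\dots,P_N)$ up to permutation. Indeed, the empirical laws converge almost surely to the true joint law, and hence so do the fitted joint laws. Every component RV is at most the sum, so the fitted component laws are tight. The joint law depends continuously on the component laws. Every limit point is therefore a competing system with the true joint law, and so is a permutation of $(P_1,\dots,P_N)$.

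This argument uses uniqueness against arbitrary competing laws, since a limit point need not be continuous a priori. It gives no convergence rate.

### B. Captured and Uncaptured Energy

A generalized selection combiner with $k$ fingers divides the received energy into $Z_1=\sum_{n\le k}u_n$ and $Z_2=\sum_{n>k}u_n$. Their joint law underlies the capture probability computed in [3].

For $k=1$ the pair $(Z_1,Z_2)$ is equivalent to $(u_1,Z)$, and for $k=N-1$ it is equivalent to $(u_N,Z)$. In these cases it determines all the branch distributions whenever they are carried by one regular interval. For other $k$, the total energy and the weakest selected finger suffice under the assumptions of Theorem VI.1. Whether $(Z_1,Z_2)$ alone suffices for $2\le k\le N-2$ is left open.

### C. Other Additive Measurements

Let $g$ be an increasing homeomorphism of $[0,\infty)$. Replacing $\gamma_i$ by $g(\gamma_i)$ preserves ranks, regularity and proportionality. Theorems V.1 and VI.1 therefore remain true with $Z$ replaced by $\sum_ig(\gamma_i)$. Examples are the sum of amplitudes $\sum_i\sqrt{\gamma_i}$ and the sum rate $\sum_i\log(1+\gamma_i)$.

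## Appendix A: Derivation of Lemma III.1

### A. Choice of the Field and of $s$

Fix a basis of $\mathcal M$ over $\Omega$. The coordinates of $df$ define a family $\mathcal D$ of derivations $D:\Omega\to\Omega$ with common kernel $C$. For each $f$, only finitely many $Df$ are nonzero.

We can consequently choose a countable subfield $K$, closed under $\mathcal D$, that contains the function $y$, all CDFs in the list, and all derivatives of those densities that are exponential polynomials on $J$. Put $F=K(C)$. This field is closed under $\mathcal D$ and has at most countable transcendence degree over $C$.

We require that $s$ be large enough for (2), that $s$ be transcendental over $K$, and that $T_0=e^{-sy}$ be transcendental over $F$. The second condition excludes only countably many values, because $K$ is countable.

The same holds for the third. If $s_1,\dots,s_k$ are linearly independent over $\mathbb Q$, then the $e^{-s_jy}$ are algebraically independent over $C$. Otherwise the restriction rule would give a nontrivial linear relation among distinct exponentials on an interval. An uncountable set of exceptional $s$ would contain an uncountable subset independent over $\mathbb Q$, contradicting the bound on the transcendence degree.

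For every $D\in\mathcal D$ we have

$$
DT_0=-sT_0\,Dy,\qquad De_P=-T_0\,DP.\tag{11}
$$

### B. Relations Among Integrals

We use the following form of the Kolchin–Ostrowski theorem. We recall its proof because our derivations need not commute.

*Let $L\supseteq C$ be a subfield of $\Omega$ closed under $\mathcal D$. Suppose that $t_1,\dots,t_n\in\Omega$ are algebraically dependent over $L$ and that every $Dt_i$ lies in $L$. Then a nontrivial $C$-linear combination of the $t_i$ lies in $L$.*

Extend each $D$ to $L[x_1,\dots,x_n]$ by $Dx_i=Dt_i$. Among the nonzero polynomials vanishing at $t$, choose $G$ with least leading monomial in a graded order and with leading coefficient one. The polynomial $DG$ vanishes at $t$ and contains only smaller monomials, so $DG=0$.

Each $D$ commutes with every $\partial/\partial x_i$. Some partial derivative of $G$, possibly of order zero, has degree exactly one. Write it as $H=a_0+\sum_ia_ix_i$. From $DH=0$ for all $D$ we obtain $a_1,\dots,a_n\in C$ and $H(t)\in C$. This proves the assertion.

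### C. Derivation of (4)

Choose $T_1,\dots,T_r$ to be a maximal family among the $e_P$ that is algebraically independent over $F(T_0)$. By (11) and the preceding theorem, every $P$ satisfies

$$
e_P=f+\sum_{k=1}^ra_kT_k,\qquad a_k\in C,\quad f\in F(T_0).
$$

Moreover, $Df\in FT_0$ for every $D$.

Expand $f=\sum_nf_nT_0^n$ as a formal Laurent series over $F$. The derivations act term by term and preserve each power of $T_0$. For $n\ne1$, all of them annihilate $f_nT_0^n$, so this element belongs to $C$. Since $T_0$ is transcendental over $F$, we get $f_n=0$ for $n\ne0,1$, and $f_0\in C$. This proves (4).

If $P$ has an exponential polynomial density $p$ on $J$, then $R_p$ is a real linear combination of derivatives of $p$, so $R_p\in F$. By (3), $e_P-R_pT_0$ is constant. Hence $X_P=R_pT_0$.

### D. The Laws for Which $X_P\in FT_0$

Conversely, suppose that $X_P=RT_0$ with $R\in F$. By (11),

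$$
DR-sR\,Dy=-DP\qquad(D\in\mathcal D).\tag{12}
$$

We first find a solution of (12) in $L=K(s)$, using a standard argument from differential Galois theory (compare [16, Ch. 1]). The ring $A=L[C]$ has fraction field $F$. The ideal $\{a\in A:aR\in A\}$ is nonzero, and (12) shows that it is closed under $\mathcal D$.

Choose a nonzero element $\sum_{i=1}^kl_ib_i$ of this ideal, with $l_i\in L$, $b_i\in C$ and $k$ minimal. Normalize it so that $l_1=1$. Each of its derivatives has fewer terms and must vanish. The element thus belongs to $C$ and is a unit, so $R\in A$.

Now choose a basis of $A$ over $L$ that consists of elements of $C$ and includes $1$. The coordinate $R_0\in L$ of $R$ along $1$ also satisfies (12).

Expand $R_0=\sum_k\rho_ks^{-k-1}$ in $K((1/s))$, where the derivations act on the coefficients. Some $Dy$ is nonzero, so comparison of the highest power of $s$ in (12) excludes terms with $k<0$. The remaining coefficients give

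$$
dP=\rho_0\,dy,\qquad d\rho_k=\rho_{k+1}\,dy\quad(k\ge0).\tag{13}
$$

Since $R_0$ is rational in $s$, its denominator gives a linear recurrence for the $\rho_k$, valid for all $k\ge0$. Thus $\det(\rho_{j+k})_{j,k=0}^n=0$ for some $n$.

By (13) and the restriction rule, there is a subinterval on which $P$ has density $\rho_0$, $\rho_k=\rho_0^{(k)}$ for $k\le2n$, and the Wronskian of $\rho_0,\dots,\rho_n$ vanishes. Take the least $k$ for which the Wronskian of $\rho_0,\dots,\rho_k$ vanishes identically there.

If $k=0$, the density is zero. Otherwise restrict to an interval on which the preceding Wronskian has no zero. There $\rho_k$ solves the linear differential equation with fundamental system $\rho_0,\dots,\rho_{k-1}$, so it is a real linear combination of these functions. In either case $\rho_0$ is an exponential polynomial on a subinterval. By stability, $P$ has an exponential polynomial density on $J$. ∎

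## Appendix B: Separation of the Zeros of $R_p$

Put $\tau_n(\xi)=\sum_{j=0}^n\xi^j/j!$. Schur's theorem [15] states that $\tau_n$ is irreducible over $\mathbb Q$ for every $n\ge1$. Consequently its roots are simple, and $\tau_n$ and $\tau_k$ have no common root when $n\ne k$. The latter statement includes $\tau_0=1$.

**Lemma B.1.** *Consider finitely many nonzero, pairwise linearly independent exponential polynomials. Suppose that one of them, $p$, has a complex zero. For every sufficiently large $s$, the function $R_p(s,\cdot)$ has a complex zero at which none of the other functions $R_q(s,\cdot)$ vanishes.*

*Proof.* Let $p$ have a zero of order $k\ge1$ at $y_0$. For any exponential polynomial $q$, Taylor expansion of (2) gives

$$
G_q(h,\xi):=R_q(1/h,\;y_0+h\xi)=\sum_{j\ge0}q^{(j)}(y_0)\,h^{j+1}\tau_j(\xi).\tag{14}
$$

The derivatives of $q$ at $y_0$ grow at most geometrically, and $|\tau_j(\xi)|\le e^{|\xi|}$. The right side is therefore holomorphic for small $|h|$ and all $\xi$.

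At $h=0$, the holomorphic function $h^{-k-1}G_p$ equals $p^{(k)}(y_0)\tau_k(\xi)$. Choose a root $\xi_0$ of $\tau_k$. The implicit function theorem gives a holomorphic $\xi(h)$ with $\xi(0)=\xi_0$ and $G_p(h,\xi(h))=0$.

Let $q$ be linearly independent of $p$, and suppose that $G_q(h,\xi(h))$ also vanishes identically. The complex span of $p$ and $q$ contains a nonzero function $w$ whose order of vanishing at $y_0$ is some $n\ne k$. By linearity, $G_w(h,\xi(h))$ vanishes identically. Dividing (14) by $h^{n+1}$ and letting $h\to0$ gives $\tau_n(\xi_0)=0$, a contradiction.

Each of the finitely many functions $G_q(h,\xi(h))$ is therefore nonzero for all small $h\ne0$. The required zero is $y_0+\xi(1/s)/s$. ∎

## Appendix C: Derivation of Lemma III.2

**Statement i).** Write $b+Y_{\mathcal A}=f\,(b'+Y_{\mathcal B})$ with $f\in F\setminus\{0\}$. The constant terms and the coefficients of $T_1,\dots,T_r$ lie in $C$, and at least one of them is nonzero. Hence $f\in C$.

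Apply $d$ and use $dX_P=-T_0\,dP$. By the restriction rule, the laws in $\mathcal A$ and $\mathcal B$ are proportional on a subinterval. Stability gives $\mathcal A=\mathcal B$. Comparison of the terms of degree one then gives $f=1$, and so $b=b'$.

**Statements ii) and iii).** Consider either a relation $\sum_{\mathcal A}\Delta_{\mathcal A}/Y_{\mathcal A}=0$ with real coefficients, or a relation $\prod_{\mathcal A}Y_{\mathcal A}^{n_{\mathcal A}}=\eta$ as in iii). We eliminate three types of class in turn.

*Classes without an exponential polynomial density.* Here $Y_{\mathcal A}\notin FT_0$. By i), this prime is not an associate of any other $Y_{\mathcal B}$. Clearing denominators shows that $\Delta_{\mathcal A}=0$ in the first relation and $n_{\mathcal A}=0$ in the second.

Each remaining class has a normalized density $p_{\mathcal A}$ on $J$ that is an exponential polynomial, and $Y_{\mathcal A}=T_0R_{p_{\mathcal A}}$. The relations reduce to

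$$
\sum_{\mathcal A}\frac{\Delta_{\mathcal A}}{R_{p_{\mathcal A}}(s,y)}=0,
\qquad
\prod_{\mathcal A}R_{p_{\mathcal A}}(s,y)^{n_{\mathcal A}}=\eta,\tag{15}
$$

respectively. They hold on a subinterval, and hence as identities of meromorphic functions of $y\in\mathbb C$.

*Classes whose density has a complex zero.* The real functions $p_{\mathcal A}$ are pairwise linearly independent over $\mathbb R$, hence over $\mathbb C$. Take admissible values of $s$ large enough for Lemma B.1. At the zero supplied by that lemma, exactly one of the functions $R_{p_{\mathcal A}}$ vanishes. Its coefficient or exponent in (15) must be zero.

*Classes whose density has no complex zero.* By Hadamard's factorization theorem, $p_{\mathcal A}(y)=a_{\mathcal A}e^{\alpha_{\mathcal A}y}$. Here $a_{\mathcal A}>0$, and the $\alpha_{\mathcal A}$ are real and distinct. Thus

$$
R_{p_{\mathcal A}}(s,y)=\frac{a_{\mathcal A}e^{\alpha_{\mathcal A}y}}{s-\alpha_{\mathcal A}}.
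$$

Linear independence of distinct exponentials makes the remaining $\Delta_{\mathcal A}$ zero, which proves ii). Setting $y=0$ in the second identity of (15) shows that $\prod_{\mathcal A}(s-\alpha_{\mathcal A})^{n_{\mathcal A}}$ takes one value at infinitely many $s$. This rational function is constant, so the remaining $n_{\mathcal A}$ vanish. This proves iii). ∎
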